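# A parity law for variant–trait independence in snapshots of stationary linear trait networks

Claude

*Autonomous unpublished manuscript*

Causal discovery in biobanks often relies on genetic associations that disappear after adjustment for other traits. The rules for interpreting these events assume static structural equations, but a biobank records a snapshot of traits that fluctuate within each subject. Here, we determine which associations disappear in snapshots of stationary linear networks with feedback loops, hidden traits, shared noise and persistent differences between subjects. When the outcome and the adjusted traits fluctuate, we give a necessary and sufficient graphical criterion for a variant's regression coefficient to vanish at all parameter values. The criterion depends on parity. Adjusting for an odd number of traits driven only by the outcome and by one another removes the association, and adjusting for an even number does not. Consequently, a fluctuating exposure removes a variant's association with an outcome at all parameter values exactly when the outcome is the exposure's only parent. This is the reverse of the direction inferred by the ExSep test of the cGAUGE pipeline.

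---

Genetic variants are useful anchors for causal discovery because they are fixed before the traits that they affect. Suppose that a variant $G$ is associated with an outcome $Y$, and that the association disappears after adjustment for an exposure $X$. Under the Markov and faithfulness conditions, $X$ is then a cause of $Y$¹. The cGAUGE pipeline of Amar et al.² applies this idea across the phenome. It calls the pattern *ExSep*, and uses it to prune a variant–trait skeleton $G_{V,T}$. Its UniqueIV filter keeps the variants that remain adjacent to a single trait.

These methods are meant to cover feedback, since d-separation is valid for linear structural equations with cycles³. However, feedback takes place in time, and such equations describe equilibria or long time averages⁴. A biobank usually measures a trait once, while its value is still moving. The two kinds of variables in $G_{V,T}$ therefore differ in a basic way: a variant is constant within a subject and a trait is not. What does a disappearing association mean in such data?

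Several studies have shown that time can mislead graphical methods. Sampling a continuous process can destroy its conditional independencies⁵. Measurement error⁶ and perfectly adapting feedback⁷ can reverse inferred directions. Markov properties are available for whole trajectories⁸, but biobanks rarely record these. The closest result to ours concerns snapshots of stationary diffusions⁹. Boege et al.¹⁰ proved that if every variable has its own white noise, then all conditional independencies implied by the graph follow from marginal ones. Their theorem does not cover constant inputs such as variants, or traits that fluctuate only because their parents do.

In this work, we characterize variant–trait independence among fluctuating traits in linear networks that contain both. We find a family of independencies that follow neither from marginal ones nor from d-separation, and we prove that it is the only new family. We then derive the consequences for ExSep and UniqueIV. Proofs are in Supplementary Note 1.

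## Results

**A dynamic model for biobank data.** The causal diagram is a finite directed graph, possibly cyclic, with three types of nodes.

- *Traits* $Z_i$ may be measured or hidden.
- *Persistent sources* $U_v$ are independent, have unit variance and are constant within a subject. They represent variants, including $G$, and lasting environmental differences.
- *White sources* are independent standard Brownian motions $W$, independent of $U$. They represent transient disturbances.

Sources have no parents and may have several children. Every trait descends from some source, and each node counts as its own ancestor. The traits obey

$$dZ=T\,[(A-I)Z+bU]\,dt+TB\,dW. \tag{1}$$

The entries of $A$, $b$ and $B$ are edge weights, and $T$ is a diagonal matrix of rates $\tau_i>0$. The matrix $T(A-I)$ is stable, and each subject is observed once, at stationarity. If $B=0$, then $Z=AZ+bU$, which is the type of model simulated in ref. 2.

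A node *fluctuates* if it has a white source as an ancestor. In particular, white sources fluctuate. Two traits are *coupled* if they have a common white ancestor.

Let $\beta_{Y\cdot S}$ be the coefficient of $G$ in the population linear regression of $Y$ on $G$ and a set $S$ of other traits. This is the quantity examined by a regression-based independence test. We write $G\perp Y\mid S$ if it vanishes at all parameter values where it is defined. Otherwise it is nonzero for almost all parameter values, because it is a rational function of them. If the persistent sources other than $G$ are Gaussian, $\beta_{Y\cdot S}=0$ is equivalent to conditional independence.

**The parity law.** Our first result needs only part of model (1). The outcome may be non-Gaussian, may have nonlinear causes and may lie on feedback loops.

**Theorem 1.** *Let $Y(t)=\beta G+Y_0(t)$, where $Y_0$ is second-order stationary, mean-square continuous and uncorrelated with $G$. Let a set $R$ of $k$ traits be the stationary solution of $\dot Z_R=M_RZ_R+mY$, for a fixed stable matrix $M_R$ and a fixed vector $m$. Assume that $(G,Y,Z_R)$ has a nonsingular covariance matrix. Then $\beta_{Y\cdot R}=0$ if $k$ is odd. If $k$ is even, then $\beta_{Y\cdot R}=c\beta$ for some $c>0$.*

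The case $k=1$ expresses the classical fact that a differentiable stationary process is uncorrelated with its derivative. Related balance identities are used in systems biology¹¹.

For an example with larger $k$, let $G$ affect a fluctuating trait $Y$ that is the only parent of $X_1$, $X_2$ and $X_3$. The association of $G$ with $Y$ disappears given any one $X_i$, returns given any two, and disappears again given all three. No variable in this snapshot is a function of the others when the rates are distinct.

This pattern cannot be the d-separation pattern of any directed graph, even with cycles and hidden nodes. By the moral graph criterion³, a single node that separates two d-connected nodes is an ancestor of one of them. Adding a second such ancestor cannot reconnect them.

**A complete graphical criterion.** Fix $Y$ and $S$, and put $C=S\cup\{Y\}$. The *blocks* of $C$ are the connected components of the coupling relation on $C$. Write the block of $Y$ as $\{Y\}\cup R$, with $R\subseteq S$. We use three definitions.

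1. $R$ is a *readout* of $Y$ if every fluctuating parent of a trait in $R$ belongs to $R\cup\{Y\}$.
2. A persistent source is *open* if it has a descendant in the block of $Y$, with one exception. It is not open if $R$ is a readout of odd size and all directed paths from the source to $R$ pass through $Y$.
3. Two persistent sources are *linked* if they have descendants in the same block.

**Theorem 2.** *In model (1), suppose that $Y$ and all traits in $S$ fluctuate. Then $G\perp Y\mid S$ if and only if there is no chain $G=v_0,v_1,\dots,v_n$ of successively linked persistent sources, with $n\ge0$, in which $v_n$ is open.*

There are no restrictions on cycles, hidden traits or the placement of noise, and the criterion can be checked by graph search. If every trait has its own white source, there are no nonempty readouts. The criterion is then a connectivity rule of the kind found by Boege et al.¹⁰. In general, odd readouts are the only exception to that rule.

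The exception is delicate. It is lost if one more trait coupled to $Y$ is adjusted for, unless the enlarged set is again an odd readout. It is also lost if a fluctuating trait outside $C$ feeds into $R$, even when that trait has no noise of its own.

**Consequences for ExSep and UniqueIV.** For a single adjusted trait the criterion takes a short form.

**Corollary 1.** *In model (1), let $X$ fluctuate and let $G$ be an ancestor of another trait $Y$. Then $G\perp Y\mid X$ if and only if $Y$ is the only parent of $X$.*

Thus, outside a null set of parameters, an exact ExSep event with a fluctuating exposure shows that the outcome causes the exposure.

In the population version of $G_{V,T}$, a variant is adjacent to a measured trait if they are associated and no single measured trait removes the association.

**Corollary 2.** *In model (1), suppose that all measured traits fluctuate. The following statements hold for almost all parameter values.*

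*(i) $G$ is adjacent to $Y$ if and only if $G$ is an ancestor of $Y$ and $Y$ is not the only parent of any measured trait.*

*(ii) $G$ is adjacent to $X$ alone if and only if its measured descendants form a chain $Y_1\to\dots\to Y_n=X$ in which each trait is the only parent of the next.*

*(iii) In that case, every other measured trait $Y$ associated with $G$ is a cause of $X$, and $G$ has a directed path to $Y$ that avoids $X$.*

Under these conditions, UniqueIV assigns a variant to the last trait of a cascade. Each instrument that it retains is either unassociated with the outcome or invalid. This does not contradict the theorems of ref. 2, which assume a Markov condition that the snapshot does not satisfy.

**Traits with noise of their own.** A noise-free readout is an idealization, but the reversal persists near it. Consider $G\to Y\to X$, where each trait also has private sources of both types. Let $\phi$ be the fluctuating share of the variance of $Y$, and let $\eta$ be the share of the variance of $X$ due to its private sources. Both variances are taken given $G$. Then (Methods)

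$$\frac{\beta_{X\cdot Y}}{\beta_{X\cdot\emptyset}}=\phi\,\frac{\tau_Y}{\tau_X+\tau_Y},\qquad \frac{\beta_{Y\cdot X}}{\beta_{Y\cdot\emptyset}}=\eta. \tag{2}$$

For example, take $\phi=0.5$, $\eta=0.1$ and a cause ten times faster than its effect. Adjusting for the cause leaves 45% of the association with the effect. Adjusting for the effect leaves only 10% of the association with the cause.

## Discussion

In this work, we showed that variant–trait independence in a linear snapshot has its own separation rule. In a static model, a variant is separated from a trait by variables that transmit its effect. Among fluctuating traits, it is separated from a trait that it affects only through an odd number of that trait's readouts. Equation (2) suggests caution for pairs in which one trait slowly accumulates the other, such as glucose and glycated hemoglobin.

Mendelian randomization with a valid instrument is unaffected, because marginal genetic effects do not depend on the rates or on the white sources. The problem arises when adjustment is used to select instruments or to orient links. Repeat measurements offer a remedy. As the time between two visits grows, their cross-covariance converges to the covariance of the static model $Z=AZ+bU$. The static rules apply to this limit when each trait has its own persistent source.

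Our results have several limitations. Theorem 2 assumes linearity, stationarity and parameters shared by all subjects. It does not cover adjustment for traits that are constant in time. All statements concern population coefficients rather than finite-sample thresholds. We analyzed no biobank data, and we do not claim that any particular published link is wrong.

## Methods

**Snapshot covariances.** Put $H=A-I$ and $M=TH$. Let $\beta^v=-H^{-1}b_v$, where $b_v$ is the column of $b$ for source $v$. Given $U$, the snapshot is Gaussian with mean $\sum_v\beta^vU_v$. Its covariance $\Sigma$ solves

$$M\Sigma+\Sigma M^\top+TBB^\top T=0. \tag{3}$$

For a set $C$ of fluctuating traits that contains $Y$, define

$$K=(\Sigma_{CC})^{-1},\qquad f_v=(K\beta^v_C)_Y,\qquad q_{uv}=(\beta^u_C)^\top K\beta^v_C.$$

The matrix $K$ is block diagonal over the blocks of $C$. We write $\equiv0$ for an identity of rational functions of the weights and rates. Such an identity remains true at negative rates, provided that (3) has a unique solution and $\Sigma_{CC}$ is invertible.

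**Reduced systems.** For $J\supseteq C$, make the traits outside $J$ instantaneous: replace their differential equations by static ones and substitute. This replaces $H$ by its Schur complement $H^J$, with corresponding loadings $B^J$ and $b^J$. The entries of $\beta^v$ on $J$ are unchanged.

The reduced diagram has an edge wherever the original has a directed path with no interior node in $J$. We write $\Sigma^J$ and $K^J_C$ for the resulting matrices, regarded as functions of the original parameters. Successive reductions compose.

**Test points.** We refute identities using small nonnegative weights. Then $TH^J$ is stable for all positive rates and has nonnegative off-diagonal entries. Counting only edges of positive weight, $\beta^v_i>0$ exactly when $i$ descends from $v$. Likewise, $\Sigma^J_{ij}>0$ exactly when $i$ and $j$ are coupled.

In any subgraph in which $C$ still fluctuates, $\Sigma^J_{CC}$ is generically invertible. To see this, keep only a forest rooted at white sources and choose distinct rates. In topological order, each trait's transfer function has a new pole, so these functions are linearly independent.

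We also use a standard formula. The corner entry of the inverse of a symmetric tridiagonal matrix equals, up to sign, the product of its superdiagonal entries divided by its determinant.

**Derivation of (2).** All covariances here are taken given $G$. Let $g$ be the weight of $Y\to X$, and let $X'$ be the part of $X$ driven by $Y$. Stationarity gives $\operatorname{Var}X'=g\operatorname{Cov}(X,Y)$ and

$$\operatorname{Cov}(X,Y)=g\operatorname{Var}(Y)\left[1-\phi+\phi\,\frac{\tau_X}{\tau_X+\tau_Y}\right].$$

Substituting these and $\beta^G_X=g\beta^G_Y$ into the two regressions gives (2).

## References

1. Cooper, G. F. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Min. Knowl. Discov.* **1**, 203–224 (1997).
2. Amar, D., Sinnott-Armstrong, N., Ashley, E. A. & Rivas, M. A. Graphical analysis for phenome-wide causal discovery in genotyped population-scale biobanks. *Nat. Commun.* **12**, 350 (2021).
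3. Spirtes, P. Directed cyclic graphical representations of feedback models. In *Proc. UAI* 491–498 (1995).
4. Fisher, F. M. A correspondence principle for simultaneous equation models. *Econometrica* **38**, 73–92 (1970).
5. Aalen, O. O. et al. Can we believe the DAGs? A comment on the relationship between causal DAGs and mechanisms. *Stat. Methods Med. Res.* **25**, 2294–2314 (2016).
6. Hemani, G., Tilling, K. & Davey Smith, G. Orienting the causal relationship between imprecisely measured traits using GWAS summary data. *PLoS Genet.* **13**, e1007081 (2017).
7. Blom, T. & Mooij, J. M. Causality and independence in perfectly adapted dynamical systems. arXiv:2101.11885 (2021).
8. Boeken, P. & Mooij, J. M. Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140 (2026).
9. Varando, G. & Hansen, N. R. Graphical continuous Lyapunov models. In *Proc. UAI* (2020).
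10. Boege, T. et al. Conditional independence in stationary diffusions. arXiv:2408.00583 (2024).
11. Hilfinger, A., Norman, T. M., Vinnicombe, G. & Paulsson, J. Constraints on fluctuations in sparsely characterized biological systems. *Phys. Rev. Lett.* **116**, 058101 (2016).
12. Szegő, G. *Orthogonal Polynomials* 4th edn (American Mathematical Society, 1975).
13. Kato, T. *Perturbation Theory for Linear Operators* 2nd edn, Ch. II (Springer, 1976).
14. Kokotović, P., Khalil, H. K. & O'Reilly, J. *Singular Perturbation Methods in Control* (Academic Press, 1986).

## Supplementary Note 1

### 1. Proof of the parity law

Let $\chi(z)=\det(zI-M_R)$, and let $Z_0$ be the response of $R$ to $Y_0$. The residual $Y_0-c^\top Z_0$ is obtained from $Y_0$ by the transfer function

$$1-c^\top(zI-M_R)^{-1}m=\psi(z)/\chi(z),$$

where $\psi$ is monic of degree $k$. Nonsingularity makes the affine map $c\mapsto\psi$ injective. It is therefore a bijection onto the real monic polynomials of degree $k$.

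The residual variance is $\int|\psi(i\omega)|^2\,d\nu(\omega)$, where $\nu$ is the spectral measure of $Y_0$ divided by $|\chi(i\omega)|^2$. Least squares selects the unique minimizer $\psi$. Since $G$ is constant in time, it enters the residual through the gain at frequency zero:

$$\beta_{Y\cdot R}=\beta\,\psi(0)/\chi(0).$$

The polynomial $(-1)^k\psi(-z)$ is also monic and has the same residual variance, so it equals $\psi$. For odd $k$ this gives $\psi(0)=0$.

For even $k$, $\psi(i\omega)$ is a polynomial of degree $k/2$ in $\omega^2$. It has positive norm and is orthogonal under $\nu$ to all polynomials in $\omega^2$ of lower degree. The usual sign-change argument for orthogonal polynomials¹² places its zeros $\lambda_j$ in $(0,\infty)$. Thus $\psi(z)=\prod_j(z^2+\lambda_j)$ and $\psi(0)>0$. Stability gives $\chi(0)>0$. This proves Theorem 1. ∎

### 2. Removing traits

The next lemma reduces an arbitrary network to a few small cases. Parts (a) and (b) use the standard separation of fast and slow variables¹⁴. Part (c) removes two traits at once, by giving them approximately opposite rates. It is the source of parity in the converse.

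**Lemma 1.** *Let $C\subseteq J$, with all of $C$ fluctuating. Let $P\subset J$, with $C\not\subseteq P$, consist of*

*(a) one trait outside $C$; or*

*(b) one trait of $C$ with a white parent in the reduced diagram on $J$; or*

*(c) two coupled traits of $C$.*

*Let $\xi,\zeta\in\mathbb R^C$ be rational functions of the weights alone. If $\xi^\top K^J_C\,\zeta\equiv0$, then $\xi^\top K^{J\setminus P}_{C\setminus P}\,\zeta\equiv0$, with the entries in $P$ dropped.*

*Proof.* Put $Q=J\setminus P$ and omit the superscript $J$. Take small weights, and rates near 1 on $Q$. We show that, for a dense set of such values, $K^Q_{C\setminus P}$ padded with zeros is an iterated limit of $K^J_C$ as the rates on $P$ vary. This implies the lemma.

Set $T_P=\varepsilon^{-1}\Theta$, with $\Theta$ invertible. At $\varepsilon=0$, the matrix $\varepsilon M$ has zero rows on $Q$ and the invertible diagonal block $\Theta H_{PP}$. Its zero eigenvalue is thus separated from its other $|P|$ eigenvalues. The two corresponding left invariant subspaces depend analytically on $\varepsilon$ and all other parameters¹³. They give coordinates

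$$Z'=Z_Q+\varepsilon\Gamma Z_P,\qquad Z''=Z_P+\Lambda Z_Q,$$

with $\Gamma$ and $\Lambda$ analytic. Invariance of the first subspace gives $\Gamma\Theta=-T_QH_{QP}H_{PP}^{-1}+O(\varepsilon)$.

In these coordinates the drift is $\operatorname{diag}(M_1,\varepsilon^{-1}M_2)$, and the noise loadings are $B_1$ and $\varepsilon^{-1}B_2$. Up to terms of order $\varepsilon$,

$$M_1=T_QH^Q,\quad B_1=T_QB^Q,\quad M_2=\Theta H_{PP},\quad B_2=\Theta B_P.$$

Equation (3) splits into

$$\begin{aligned}
M_1\Sigma_{11}+\Sigma_{11}M_1^\top&=-B_1B_1^\top,\\
\varepsilon M_1\Sigma_{12}+\Sigma_{12}M_2^\top&=-B_1B_2^\top,\\
M_2\Sigma_{22}+\Sigma_{22}M_2^\top&=-\varepsilon^{-1}B_2B_2^\top.
\end{aligned}$$

Hence $\Sigma_{11}\to\Sigma^Q$ and $\Sigma_{12}=O(1)$ as $\varepsilon\to0$. Write the inverse coordinate change as $Z=F_1Z'+F_2Z''$. Then $F_1$ is bounded, $(F_1)_Q=I+O(\varepsilon)$, $(F_2)_Q=O(\varepsilon)$ and $(F_2)_P=I+O(\varepsilon)$.

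In cases (a) and (b), take $\Theta=1$. Then $\Sigma_{22}=O(\varepsilon^{-1})$, so $\Sigma_{QQ}\to\Sigma^Q$ and $\Sigma_{QP}=O(1)$. This proves (a). In case (b), $B_P$ is generically nonzero, so $\Sigma_{PP}\to\infty$. Block inversion gives the required limit.

In case (c), take $\Theta=\operatorname{diag}(1,\theta)$ with $\theta$ near $-1$. Then $M_2$ has simple real eigenvalues $\mu_1\approx-1$ and $\mu_2\approx1$, with analytic left eigenvectors $l_1$ and $l_2$. The derivative of $\mu_1+\mu_2$ in $\theta$ is close to $-1$. The equation $\mu_1+\mu_2=0$ therefore defines $\theta$ as an analytic function on a connected neighborhood of the remaining parameters, including $\varepsilon$. On this hypersurface put

$$\kappa=l_1B_2B_2^\top l_2^\top.$$

The analytic function $\kappa$ is not identically zero. To check this, take $\varepsilon\ne0$ and give positive weight only to a tree of paths from one white source to the two traits of $P$. The drift is then triangular in a suitable order, and its two fast eigenvalues are the diagonal entries on $P$. The transfer function from the source to either trait is a nonzero multiple of $\prod_i\tau_i/(z+\tau_i)$, over the traits of $J$ on its path. It has a pole at that trait's eigenvalue. So both modes are driven by the single active source, and $\kappa\ne0$.

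It follows that, for a dense set of the other parameters, $\kappa\ne0$ for all small $\varepsilon\ne0$. Fix such values and such an $\varepsilon$, and let $\theta$ approach the hypersurface. The blocks $\Sigma_{11}$ and $\Sigma_{12}$ converge. In the eigenbasis of $M_2$, the diagonal entries of $\Sigma_{22}$ stay bounded, while its off-diagonal entry is

$$-\frac{\kappa+o(1)}{\varepsilon(\mu_1+\mu_2)}.$$

Thus $(\mu_1+\mu_2)\Sigma_{22}$ converges to an invertible matrix.

Let $N=[\,I,\ -(F_2)_{C\setminus P}(F_2)_P^{-1}\,]$, which annihilates $(F_2)_C$. Express $\Sigma_{CC}$ in the coordinates $(NZ_C,Z_P)$. The inverse of its last diagonal block tends to zero, and its other blocks converge. Therefore

$$K^J_C\to N^\top\big[N(F_1)_C\,\Sigma_{11}(F_1)_C^\top N^\top\big]^{-1}N.$$

Finally let $\varepsilon\to0$. Since $N\to[I,0]$, the right side tends to $K^Q_{C\setminus P}$ padded with zeros. ∎

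### 3. Linked and open sources

**Lemma 2.** *$q_{uv}\not\equiv0$ if and only if $u$ and $v$ are linked.*

*Proof.* If they are not linked, $q_{uv}\equiv0$ because $K$ is block diagonal. Suppose that they are linked and $q_{uv}\equiv0$.

By Lemma 1(a), reduce to $J=C$. Choose a forest rooted at white sources that spans $C$ in the reduced diagram. Working from the roots downward, Lemma 1(b) removes all traits except any chosen nonempty set of leaves.

Every trait has a leaf among its descendants, and that leaf inherits all of its ancestors. So there is a sequence of successively coupled leaves from a descendant of $u$ to a descendant of $v$. Keep only a shortest such sequence.

At positive weights, its covariance is tridiagonal with a positive superdiagonal. The vector $\beta^u$ is nonzero exactly at the first trait, and $\beta^v$ exactly at the last. The corner formula gives $q_{uv}\ne0$, a contradiction. ∎

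**Lemma 3.** *$f_v\not\equiv0$ if and only if $v$ is open.*

*Proof.* Since $K$ is block diagonal, we may assume that $C$ is a single block, so $S=R$. The other persistent sources do not enter $f_v$, and we delete them. Then $f_v$ is $K_{YY}$ times the coefficient of $U_v$ in the regression of $Y$ on $U_v$ and $S$.

Suppose that $v$ is not open. If it has no descendant in $C$, then $f_v\equiv0$. Otherwise $S$ is an odd readout, and $v$ reaches $S$ only through $Y$. A non-fluctuating parent of $S$ cannot descend from $Y$. So it does not descend from $v$, and it is identically zero. Theorem 1 now applies at generic small weights and gives $f_v\equiv0$.

Conversely, suppose that $f_v\equiv0$ and that $v$ has a descendant in $C$. We show that $S$ is an odd readout that $v$ reaches only through $Y$.

Let $D\subseteq S$ consist of the traits that white sources reach only through $Y$, and put $E=S\setminus D$. Every trait in $D$ descends from $Y$ and has the same white ancestors as $Y$. In the reduced diagram on $C$, choose a forest rooted at white sources that spans $E\cup\{Y\}$ and has $Y$ as a leaf. After removing the traits outside $C$, Lemma 1 allows two moves that preserve $f_v\equiv0$:

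- remove any two traits of $D$;
- remove all of $E$ except a chosen set of leaves.

Let $\Delta$ contain $D$ and all traits with a directed path to $D$ that avoids $Y$. White sources reach $\Delta$ only through $Y$. By *cutting* we mean giving zero weight to all edges from $\Delta$ to its complement. Cutting preserves the paths from white sources to $Y$ and the simple paths from $Y$ to $\Delta$. In a reduced system on $Y$ and traits of $\Delta$, it makes $Y$ an autonomous Ornstein–Uhlenbeck process. Below, all weights not set to zero are small and positive.

**Step 1: $v$ reaches $D$ only through $Y$.** Suppose that $v$ has a path to $x\in D$ that avoids $Y$. Remove $E$ and pairs from $D$, leaving $Y$, $x$ and at most one other trait of $D$. Cut, and also give zero weight to the edges from $v$ to traits outside $\Delta$.

Now $\beta^v_Y=0$ and $\beta^v_x>0$. Hence $f_v=-K_{YY}\,c^\top\beta^v_D$, where $c$ is the vector of regression coefficients of $Y$ on the remaining traits of $D$, computed from $\Sigma$. If only $x$ remains, then $c>0$, a contradiction.

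If two traits remain, use the notation of Section 1 with $\chi(z)=z^2+d_1z+d_0$, where $d_1>0$. Let $a$ be the relaxation rate of $Y$. Then $\psi(z)=z^2+\lambda$, where

$$\lambda=\frac{\int\omega^2\,d\nu}{\int d\nu},\qquad d\nu\propto\frac{d\omega}{(\omega^2+a^2)\,|\chi(i\omega)|^2}.$$

The value $\lambda$ is positive and tends to zero as $a\to0$, so it is not constant in $a$. The polynomial $\chi-\psi=d_1z+d_0-\lambda$ is the image of $c$ under a linear map that does not depend on $a$. Two different values of $\lambda$ therefore give linearly independent vectors $c$. They cannot both be orthogonal to the fixed nonzero vector $\beta^v_D$, again a contradiction.

**Step 2: $v$ is an ancestor of $Y$.** Suppose not. By Step 1, $v$ has no descendant in $D\cup\{Y\}$. As in Lemma 2, choose a shortest sequence $s_1,\dots,s_r,Y$ of successively coupled leaves in which $s_1$ descends from $v$. Here $r\ge1$. Remove the rest of $E$ and as many pairs from $D$ as possible.

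Among the remaining traits, $\beta^v$ is nonzero exactly at $s_1$. If $D$ has been exhausted, the corner formula gives $f_v\ne0$. So one trait $x\in D$ remains. Put $s=s_r$.

No $s_i$ is an ancestor of $Y$, since $Y$ would inherit its ancestors, contradicting either minimality or the assumption on $v$. Also, $Y$ is the only parent of $x$ in the reduced diagram. Thus $(Y,x)$ evolves autonomously, and

$$y:=\dot x=\alpha Y-\gamma x,\qquad \alpha>0.$$

Replace the coordinate $Y$ by $y$, and let $w$ solve $\Sigma w=\beta^v$ in the new coordinates. Then $f_v=\alpha w_y$. By stationarity, $y$ is uncorrelated with $x$. It is also uncorrelated with $s_1,\dots,s_{r-1}$. The equation in row $y$ is therefore

$$\operatorname{Var}(y)\,w_y+\operatorname{Cov}(y,s)\,w_s=0.$$

Eliminating $w_x$ and $w_y$ changes only the last diagonal entry of the tridiagonal block on $s_1,\dots,s_r$. So $w_s\ne0$ by the corner formula. It remains to show that $\operatorname{Cov}(y,s)\not\equiv0$.

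Since $x$ has no white parent, the $(x,s)$ entry of (3) gives

$$\operatorname{Cov}(y,s)=-\tau_s\big(H_{ss}\Sigma_{xs}+H_{sx}\Sigma_{xx}+H_{sY}\Sigma_{xY}\big).$$

Inside the parentheses, only $\Sigma_{xs}$ depends on $\tau_s$, and $H_{ss}\ne0$. Let $M_0$ be the stable drift of $(Y,x)$, and let $\sigma=(\Sigma_{Ys},\Sigma_{xs})^\top$. By (3), $(M_0+\tau_sH_{ss}I)\sigma$ equals $\tau_s$ times a vector that does not depend on $\tau_s$. Thus $\Sigma_{xs}\to0$ as $\tau_s\to0$, whereas $\Sigma_{xs}>0$ for $\tau_s>0$. The expression in parentheses is not constant, so $f_v\not\equiv0$. This is a contradiction.

**Step 3: $S=D$, and its size is odd.** We cannot remove all of $S$, because this would leave $f_v=\beta^v_Y/\Sigma_{YY}\not\equiv0$ by Step 2. If $|D|$ were even, the two moves would remove all of $S$. So $|D|$ is odd.

Suppose that $E\ne\emptyset$. Since $C$ is one block, some $s\in E$ is coupled to a member of $D\cup\{Y\}$, and hence to every member. Lemma 1(c) removes $s$ together with one trait of $D$. The two moves then remove the rest of $S$. Therefore $E=\emptyset$.

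**Step 4: $S$ is a readout.** Suppose that $x\in S$ has a fluctuating parent $h\notin C$. Then $h$ is a trait in $\Delta$, and it descends from $Y$. Start again from the full system. Remove all traits outside $C$ except $h$, and remove $S\setminus\{x\}$ in pairs. This leaves $J=\{Y,h,x\}$ and $C=\{Y,x\}$. Now cut.

By Steps 1 and 2, $\beta^v_Y>0$, and $v$ affects $h$ and $x$ only through $Y$. After rescaling the rates,

$$\dot x=\tau_x(-x+\alpha Y+\gamma h),\qquad \dot h=\tau_h(-h+\alpha'Y+\gamma'x).$$

All four coefficients are nonnegative, with $\gamma>0$ and $\gamma\gamma'<1$. The static gain from $Y$ to $h$ is positive, so the static gain $g$ from $Y$ to $x$ satisfies $g>\alpha$. The transfer function from $Y$ to $x$ is

$$\frac{\alpha\tau_xz+gd_0}{z^2+d_1z+d_0},\qquad d_1=\tau_x+\tau_h,\quad d_0=(1-\gamma\gamma')\tau_x\tau_h.$$

The identity $f_v\equiv0$ says that $\Sigma_{xx}=g\Sigma_{xY}$. Let $\tau_Y\to\infty$, so that the spectrum of $Y$ becomes flat. Up to a common positive factor,

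$$\Sigma_{xx}\to\frac{\alpha^2\tau_x^2+g^2d_0}{2d_1},\qquad \Sigma_{xY}\to\frac{\alpha\tau_x}{2}.$$

Therefore, for all positive $\tau_x$ and $\tau_h$,

$$\alpha(\alpha-g)\,\tau_x^2+g\big[g(1-\gamma\gamma')-\alpha\big]\tau_x\tau_h=0.$$

The first coefficient forces $\alpha=0$, and then the second is positive. This contradiction shows that $S$ is a readout. By Steps 1 and 3, $v$ is not open. ∎

### 4. Proof of the graphical criterion

Restrict all vectors to $C$, and put

$$\Omega=\Sigma_{CC}+\sum_{v\ne G}\beta^v(\beta^v)^\top,\qquad w=\Omega^{-1}\beta^G.$$

Then $\beta_{Y\cdot S}=w_Y/(\Omega^{-1})_{YY}$, so it suffices to decide whether $w_Y\equiv0$.

Let $\mathcal L$ contain $G$ and all sources connected to it by chains of links. Let $C'$ be the union of the blocks in which these sources have descendants. The matrix $\Omega$ has no nonzero entries between $C'$ and its complement, so $w$ is supported on $C'$. Consequently,

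$$\Sigma_{CC}\,w=\beta^G-\sum_{v\in\mathcal L\setminus\{G\}}\beta^v\,(\beta^v)^\top w.$$

Thus $w_Y$ is a linear combination of the $f_v$ with $v\in\mathcal L$. If none of these sources is open, Lemma 3 gives $w_Y\equiv0$.

Conversely, take a shortest chain $G=v_0,\dots,v_n$ that ends in an open source. Give zero weight to all edges leaving the other persistent sources. If $n=0$, then $w_Y=f_G\not\equiv0$.

If $n\ge1$, let $\mathbf q=(q_{v_iv_j})_{1\le i,j\le n}$. The Woodbury identity gives

$$w_Y=f_G-\sum_{i,j=1}^n f_{v_i}\big[(I+\mathbf q)^{-1}\big]_{ij}\,q_{v_jG}.$$

By minimality and Lemmas 2 and 3, $f_{v_i}\equiv0$ for $i<n$, $q_{v_jG}\equiv0$ for $j>1$, and $\mathbf q$ is tridiagonal. The corner formula yields

$$w_Y=\pm\frac{f_{v_n}\prod_{i=1}^nq_{v_{i-1}v_i}}{\det(I+\mathbf q)}.$$

By the same lemmas, no factor is identically zero. This proves Theorem 2. ∎

### 5. Proofs of the corollaries

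*Corollary 1.* Suppose first that $Y$ does not fluctuate. Then it cannot be the only parent of $X$. Multiplying $B$ by a large constant increases the variance of $X$ and changes nothing else in the regression. So $\beta_{Y\cdot X}$ tends to $\beta^G_Y\not\equiv0$, and both conditions in the corollary fail.

Now let $Y$ fluctuate. If $Y$ is the only parent of $X$, then $\{X\}$ is an odd readout and no source is open. Theorem 2 gives $G\perp Y\mid X$.

Conversely, suppose that $G\perp Y\mid X$. Since $G$ is not open, $R=\{X\}$ is a readout. Any parent of $X$ other than $Y$ is then non-fluctuating. It descends from a persistent source along a path that avoids $Y$. That source is open and is equal or linked to $G$, contradicting Theorem 2. ∎

*Corollary 2.* There are finitely many regressions to consider, so their exceptional parameter values form a null set. Part (i) then follows from Corollary 1.

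For (ii), suppose that $G$ is adjacent to $X$ alone. By (i), each other measured descendant of $G$ is the only parent of some measured trait. Choose one such trait as its successor. The successor map is injective. It has no cycles, since the traits on such a cycle would descend from no source. All successor sequences therefore end at $X$, and by injectivity they form a single chain.

Conversely, given such a chain, (i) removes the edges to $Y_1,\dots,Y_{n-1}$. The edge to $X$ remains. Otherwise $X$ would be the only parent of a measured descendant of $G$, necessarily $Y_1$, which again gives a cycle with no source.

For (iii), every directed path from $G$ to $X$ ends with $Y_1\to\dots\to Y_n$. It therefore reaches each $Y_i$ with $i<n$ before it reaches $X$. ∎
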